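# Recovering the Gromov–Wasserstein Plan When Almost All Nodes Are Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust versions of the Gromov–Wasserstein (GW) distance limit the effect of outliers on the alignment cost, but graph applications need the alignment itself. We show that the clean transport plan can be list-recovered in polynomial time at every contamination level below one. The clean graph has independent edge weights with arbitrary unknown means and variance at least $\sigma^2$. An adversary hides a copy of it in a source graph and a distorted copy in a target graph, and chooses all other nodes and edges of both. Suppose the mean squared distortion at each clean node is below $\sigma^2$ by a constant. Then our algorithm gives each node constantly many candidates, and for all but an arbitrarily small fraction of clean nodes they include the true partner. The threshold $\sigma^2$ is optimal, and lists are unavoidable. If the distortion is independent noise and a fraction $\alpha$ of the $N$ nodes is clean, the lists have size $\mathrm{poly}(1/\alpha)$ and the running time is $N^{O(\log(2/\alpha))}$, even as $\alpha\to0$. As a consequence, subgraph alignment and partially correlated matching of dense Erdős–Rényi graphs can be solved exactly in polynomial time, at every constant overlap and correlation.

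## 1 Introduction

The GW distance [20] compares two graphs by finding a transport plan that distorts their edge weights as little as possible. Every node must be transported, so outliers can destroy the plan. Partial GW [7], unbalanced GW [23] and the robust GW (RGW) model of Kong, Li, Tang and So [17] respond by relaxing the marginals. A main application in [17] is subgraph alignment, where nodes outside the common subgraph count as outliers and make up as much as 80% of the target.

The theory of these models concerns their optimal values. Kong et al. bound the RGW value in terms of the clean GW distance and analyze convergence to critical points. They close by asking whether the transport plan can be recovered. Gong, Nietert and Goldfeld [13] obtain minimax rates for the value and also leave the plan aside. On the computational side, the general approximation algorithm of Arora, Frieze and Kaplan [4] takes time $N^{O(\log N)}$. It becomes polynomial under bounded VC dimension [10], which dense random graphs do not have.

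More is known in random graph matching. Without outliers, correlated Erdős–Rényi graphs can be matched efficiently above Otter's threshold [19], and dense graphs at any constant correlation [11, 14]. Ameen and Hajek [3] study corrupted nodes without computational constraints. The closest algorithmic result is due to Li [18]. It gives exact recovery when an adversary changes a principal submatrix on $o(N/\log^{20}N)$ nodes, with edges between corrupted and clean nodes left intact. For partial overlap with *random* outliers, information-theoretic thresholds appear in [15, 24].

Here we allow 99% of the nodes of *both* graphs to be adversarial, together with all their edges. No single plan can then be trusted, because the outliers may contain decoys that match better than the clean nodes do. As in list-decodable learning [8], we therefore return a few candidates per node. This corresponds to the Hit@$k$ criterion used in the experiments of [17].

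Our main tool is a rigidity theorem for the semidefinite relaxation of GW [9]. Once a few seed pairs are fixed, a relaxed plan that spreads each clean node over many targets cannot have distortion appreciably below $\sigma^2$ on the clean nodes, whatever the target graph is. We then use the reversed Kullback–Leibler (KL) divergence, which defines the ambiguity set of RGW, to force the relaxation to attend to the clean nodes.

Several ingredients come from earlier work. Seeds are guessed in [2, 11], and seed-weighted adjacency operators appear in [14]. Our spectral estimate is of the quantum-expander type [21], and its proof uses the moment comparison of [5]. Spreading out a relaxed solution in order to list-decode follows [16, 22]. Our treatment of adversarial edge noise uses the energy-increment method of [12, 25].

**Our Contributions**

- We prove that the clean plan can be list-recovered in polynomial time under any constant fraction of adversarial nodes in both graphs, with no assumption on the means of the clean edges.
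- We tolerate adversarial distortion up to the optimal threshold. For $G(N,1/2)$, this allows any fraction below $1/2$ of the clean pairs at each node to be flipped.
- For independent noise, the list size is polynomial in the inverse clean fraction, and the exponent of the running time is logarithmic in it.
- We obtain what is, to our knowledge, the first polynomial-time exact recovery guarantee for dense subgraph alignment and partially correlated graph matching at every constant overlap.

## 2 Problem Formulation

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A *pair* $e=(i,j)\in[N]^2$ consists of a source node $i$, its *row*, and a target node $j$, its *column*. A second pair is always written $f=(i',j')$. A set $F$ of pairs has *degree* at most $D$ if each row and each column occurs in at most $D$ of its elements. Its indicator vector is $\mathbf 1_F$. A *matching* is a set of degree at most one.

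### 2.1 Contaminated Graphs

The input consists of symmetric matrices $A,B\in[0,1]^{N\times N}$. If the sizes differ, we pad the smaller graph. The GW cost of a plan $\pi$ is $\sum_{e,f}L_{ef}\pi_e\pi_f$, where
$$L_{ef}=(A_{ii'}-B_{jj'})^2 .$$

**Definition 2.1 (Clean graph).** The clean graph is a symmetric random matrix $\bar A\in[0,1]^{N\times N}$ with zero diagonal. Its entries above the diagonal are independent and have variance at least $\sigma^2$. Their laws are otherwise arbitrary and unknown.

For example, $\bar A$ may be any fixed graph with each pair flipped with probability $0.01$. After conditioning on latent variables, the definition also covers block models and graphons with edge probabilities bounded away from $0$ and $1$.

**Definition 2.2 (Clean matching).** A matching $P=\{(i,\varphi(i)):i\in I\}$ is *clean* if $A[I,I]$ is a relabeled principal submatrix of $\bar A$. Let $d_{ii'}=(A_{ii'}-B_{\varphi(i)\varphi(i')})^2$. We say that $P$ is

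- *uniformly $\gamma$-close* if $d_{ii'}\le\sigma^2-\gamma+\Delta_{ii'}$ for all $i,i'\in I$, for some matrix $\Delta$ with $\|\Delta\|\le N^{3/4}$;
- *nodewise $\gamma$-close* if $\frac1{|I|}\sum_{i'\in I}d_{ii'}\le\sigma^2-\gamma$ for all $i\in I$.

The set $I$, the map $\varphi$, the rest of $A$ and all of $B$ may be chosen after seeing $\bar A$.

### 2.2 Recovery Guarantees

**Theorem 2.3.** *Fix $0<\gamma\le\sigma^2\le1/4$. There is a constant $C=C(\gamma)$ such that, for any $\varepsilon=\varepsilon(N)\in(0,1/2]$, with probability $1-o(1)$ over $\bar A$, the following hold for all $A$ and $B$. Both algorithms are deterministic and receive only $A,B,\sigma^2,\gamma,\varepsilon$.*

*(a) In time $N^{C\log(1/\varepsilon)}$ one can compute a set $E$ of degree at most $\varepsilon^{-C}$ such that*
$$|P\setminus E|\le\varepsilon N$$
*for every uniformly $\gamma$-close clean matching $P$.*

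*(b) In time $\exp(\varepsilon^{-C})N^{C\log(1/\varepsilon)}$ one can compute a set $E$ of degree at most $\exp(\varepsilon^{-C})$ with the same guarantee for every nodewise $\gamma$-close clean matching.*

If $|I|=\alpha N$, the choice $\varepsilon=\delta\alpha$ lists the true partner of all but a $\delta$ fraction of the clean nodes. The proof is in Appendices B–D.

**Remark 2.4.** The two conditions cover the following noise models.

1. An exact copy is uniformly $\sigma^2$-close, with $\Delta=0$.
2. Suppose the $d_{ii'}$, $i<i'$, are independent with means at most $\sigma^2-\gamma$. Their centered matrix has norm $O(\sqrt N)$, so $P$ is uniformly $\gamma$-close with high probability. For Erdős–Rényi graphs of density $p_0$ and correlation $\rho>0$, replace $B$ by $p_0+\rho(B-p_0)$. This gives $\sigma^2=p_0(1-p_0)$ and $\gamma=\rho^2\sigma^2$.
3. Let $\bar A\sim G(N,1/2)$, and let an adversary flip at most a $1/2-\lambda$ fraction of the clean pairs at each node of the target copy. After $B$ is replaced by $1/2+2\lambda(B-1/2)$, the matching is nodewise $\lambda^2$-close.

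## 3 Proposed Algorithm

### 3.1 Problem Setup

Define the *score* $Z_{ef}=\sigma^2-L_{ef}\in[-1,1]$. A *relaxed plan* is a symmetric matrix $Y$, indexed by pairs and with diagonal $p_e=Y_{ee}$, such that
$$Y\ge0\ \text{entrywise},\qquad Y\succeq pp^\top,\qquad Y_{(i,j),(i,j')}=0\ \ (j\ne j'),$$
$$x_i:=\sum_jp_{ij}\le1,\qquad \sum_ip_{ij}\le1 .$$
Every matching $Q$, including the empty one, gives a relaxed plan $\mathbf 1_Q\mathbf 1_Q^\top$.

Let $\mathcal K(F)$ be the set of relaxed plans whose diagonal vanishes outside $F$. For a list $\mathcal F$ of sets, let $\mathcal K(\mathcal F)$ be the convex hull of the sets $\mathcal K(F)$, $F\in\mathcal F$. It has a semidefinite description with one block for each $F$. We describe convex programs and singular value decompositions as solved exactly. The bounds leave enough slack for the usual finite-precision solvers.

The next notion is used only in the analysis, where the clean set $I$ is fixed.

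**Definition 3.1 (Rigidity).** Let $\eta$ be as in (1) below. A set $\mathcal K$ of relaxed plans is *$\theta$-rigid* if
$$\sum_{e,f}a_eb_fY_{ef}Z_{ef}\le\eta N^2$$
for all $Y\in\mathcal K$ and all weights $a,b\in[0,1]^{[N]^2}$ that vanish outside $I\times[N]$ and satisfy $a_e=0$ whenever $p_e>\theta$.

With the absolute constant $C_0$ of Lemma B.1, our parameters are
$$
\begin{gathered}
\zeta=\frac{\gamma\varepsilon}4,\qquad \eta=\Big(\frac\zeta4\Big)^{10},\qquad \beta=\frac\gamma7,\qquad \tau=\frac{\beta^4}2,\qquad m=\Big\lceil\log_2\frac{9(C_0+2)}{\eta^2}\Big\rceil,\\
k=\lceil4m/\tau^3\rceil,\qquad \theta_1=\tau^{2m},\qquad D=\lceil2/\theta_1\rceil,\qquad \theta_2=\Big(\frac{\eta^2}{18D^2}\Big)^2 .
\end{gathered}\tag{1}
$$
Thus $k=O_\gamma(\log(1/\varepsilon))$, and $\max(1/\eta,D)\le\varepsilon^{-C_1}$ for some $C_1=C_1(\gamma)$. If $\varepsilon^{-C_1}>N^{1/100}$, the set of all pairs satisfies Theorem 2.3. From now on we may therefore assume that $N$ is large and
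$$\max(1/\eta,D)\le N^{1/100},\qquad k=O_\gamma(\log N).\tag{2}$$

### 3.2 Two-Stage Covering Method

The algorithm uses a subroutine $\mathrm{Cover}(\mathcal K,\theta)$. For part (a), it sets $\kappa=\zeta^2/2$ and solves the convex program
$$
\begin{aligned}
\max_{Y\in\mathcal K,\ \Theta\in\mathbb R^{N\times N}}\quad&\sum_i\log(x_i+\kappa)\\
\text{s.t.}\quad&p_e\le\theta\ \text{ for all }e,\qquad\|\Theta\|\le N^{3/4},\\
&\sum_{j,j'}Y_{ef}(Z_{ef}-\gamma)\ge\Theta_{ii'}\ \text{ for all }i,i'.
\end{aligned}\tag{3}
$$
It returns $\{e:p_e\ge\theta/2\}$, which has degree at most $2/\theta$. The program is always feasible, since $Y=0$, $\Theta=0$ is allowed.

Maximizing (3) minimizes $\sum_i\mu_i\log(\mu_i/(x_i+\kappa))$ for uniform $\mu$, a smoothed form of the divergence used in RGW. The objective strongly rewards mass on neglected nodes, while rigidity prevents the clean nodes from receiving much mass. At an optimum, almost all true pairs must therefore be close to their cap $\theta$.

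For part (b), Cover is a branching procedure, described in Appendix D.2. It solves $\exp(\mathrm{poly}(1/(\theta\zeta)))$ convex programs over $\mathcal K$ and returns that many sets, each of degree at most $1/\theta$.

In both cases the full algorithm has two stages.

1. For each $k$-set $U\subset[N]$ and each map $\psi:U\to[N]$, form
$$S(U,\psi)=\Big\{e=(i,j):\ i\notin U,\ \ \frac1k\sum_{u\in U}Z_{e,(u,\psi(u))}\ge\frac\gamma2\Big\}$$
and run $\mathrm{Cover}(\mathcal K(S(U,\psi)),\theta_1)$. Collect all outputs in a list $\mathcal F$.
2. Run $\mathrm{Cover}(\mathcal K(\mathcal F),\theta_2)$ and return the union $E$ of its outputs.

The first stage produces a long list of sparse sets, one of which nearly contains $P$. The second merges them into one sparse set without knowing which seeds were correct.

### 3.3 Recovery Analysis

The first two propositions hold on the event of Lemma B.1, which has probability $1-o(1)$ and depends only on $\bar A$.

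**Proposition 3.2 (Rigidity from seeds).** *If $U\subset I$, then $\mathcal K(S(U,\psi))$ is $\theta_1$-rigid for every $\psi$.*

**Proposition 3.3 (Rigidity from sparsity).** *If every member of $\mathcal F$ has degree at most $D$, then $\mathcal K(\mathcal F)$ is $\theta_2$-rigid, however long $\mathcal F$ is.*

**Proposition 3.4 (Covering).** *Let $\mathcal K=\mathcal K(\mathcal F)$ be $\theta$-rigid. Let $Q$ be a matching that has rows in $I$ and is contained in a member of $\mathcal F$.*

*(a) If $Q$ is uniformly $\gamma$-close, the output of (3) misses at most $\zeta N$ pairs of $Q$.*

*(b) If $\sum_{f\in Q}Z_{ef}\ge\zeta N$ for all $e\in Q$, some output of the branching procedure misses at most $\zeta N$ pairs of $Q$.*

## 4 Applications

### 4.1 Attaining the Clean GW Cost

Guarantees such as the one in [17] show that a plan about as cheap as the clean plan exists. We can now compute such a plan, subject to the marginal constraints of partial GW.

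**Corollary 4.1.** *Fix $\delta>0$. With probability $1-o(1)$ over $\bar A$, the following holds whenever $(A,B)$ has a uniformly $\gamma$-close clean matching $P$ of given size $n$. A randomized algorithm running in time $N^{O(\log(2N/n))}$ finds, with probability $1-o(1)$, a plan of total mass one and marginals at most $1/n$ whose GW cost exceeds that of $\mathbf 1_P/n$ by at most $\delta$. For nodewise $\gamma$-close $P$, the same holds in polynomial time if $n=\Omega(N)$.*

### 4.2 Subgraph Alignment

In the partially correlated model [15], $A$ and $B$ are $G(N,p_0)$ graphs with a hidden matching $P$ of size $n$. Edges that correspond under $P$ have correlation $\rho$. These edge pairs and all remaining edges are mutually independent. Subgraph alignment [24] reduces to the case $\rho=1$ by padding the query graph with fresh random nodes.

**Corollary 4.2.** *Fix $p_0\in(0,1)$ and $\rho\in(0,1]$. There is a constant $C$ such that, given any $n$ with $C\log N\le n\le N$, a randomized algorithm recovers $P$ exactly with probability $1-o(1)$ in time $N^{C\log(2N/n)}$.*

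### 4.3 Tightness of the Bounds

*The distortion threshold is optimal.* Take $A=\bar A\sim G(N,1/2)$ and $B\equiv1/2$. Every permutation has $d_{ii'}=1/4=\sigma^2$ in all entries. A set of degree $o(N)$ contains on average $o(N)$ pairs of a random permutation. Hence Theorem 2.3 fails at $\gamma=0$.

*Lists must grow polynomially in $1/\varepsilon$.* Let $N=Jn$, and let $B$ consist of $J$ disjoint copies of a clean subgraph on $n$ nodes. This gives $J$ disjoint clean matchings with the same rows and zero distortion. For $\varepsilon=1/(2J)$, the set $E$ must contain half of each, so its degree is at least $1/(4\varepsilon)$.

*The running time is conditionally optimal.* An algorithm as in Corollary 4.2 solves the planted random subgraph problem. That problem is conjectured to have no polynomial-time algorithm for $n\le N^{1-\Omega(1)}$ [1, 6]. If it requires time $N^{\Omega(\log N)}$ at $n=\sqrt N$, then the logarithmic exponent in Corollary 4.2 has the best order that can hold for all $n$.

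## 5 Conclusion

For dense graphs with independent edge noise, the clean GW plan can be list-recovered in polynomial time at every contamination level below one, up to the exact distortion threshold. This answers the plan-recovery question of [17] for such data, by means of a convex relaxation in place of the original RGW objective. The exponents are large, and the algorithm is not meant as a practical solver. We do not treat sparse graphs or adversarial edits inside both clean copies. We also do not know whether the lists in Theorem 2.3(b) can have size polynomial in $1/\varepsilon$.

## References

[1] D. Abram, A. Beimel, Y. Ishai, E. Kushilevitz, V. Narayanan. Cryptography from planted graphs: security with logarithmic-size messages. TCC, 2023.

[2] N. Alon, M. Krivelevich, B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.

[3] T. Ameen, B. Hajek. Robust graph matching when nodes are corrupt. ICML, 2024.

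[4] S. Arora, A. Frieze, H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.*, 2002.

[5] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[6] A. Bogdanov, C. Jones, A. Rosen, I. Zadik. Low-degree security of the planted random subgraph problem. arXiv:2409.16227.

[7] L. Chapel, M. Alaya, G. Gasso. Partial optimal transport with applications on positive-unlabeled learning. NeurIPS, 2020.

[8] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.

[9] J. Chen, B. Nguyen, S. Koh, Y. S. Soh. Semidefinite relaxations of the Gromov–Wasserstein distance. NeurIPS, 2024.

[10] A. Dahan, M. Grohe, D. Neuen, T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584.

[11] J. Ding, Z. Li. A polynomial-time iterative algorithm for random graph matching with nonvanishing correlation. *Math. Oper. Res.*, 2025.

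[12] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[13] X. Gong, S. Nietert, Z. Goldfeld. Robust alignment via partial Gromov–Wasserstein distances. arXiv:2506.21507.

[14] D. Huang, A. Jiao, S. Li, Z. Li. Graph matching in random geometric graphs I: efficient algorithms. arXiv:2610.16675.

[15] D. Huang, X. Song, P. Yang. Information-theoretic thresholds for the alignments of partially correlated graphs. arXiv:2406.05428.

[16] S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. NeurIPS, 2019.

[17] L. Kong, J. Li, J. Tang, A. M.-C. So. Outlier-robust Gromov–Wasserstein for graph data. NeurIPS, 2023. arXiv:2302.04610.

[18] Z. Li. Robust random graph matching in dense graphs via an approximate message passing type algorithm. arXiv:2412.16457.

[19] C. Mao, Y. Wu, J. Xu, S. Yu. Random graph matching at Otter's threshold via counting chandeliers. STOC, 2023.

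[20] F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.

[21] G. Pisier. Random matrices and subexponential operator spaces. *Israel J. Math.*, 2014.

[22] P. Raghavendra, M. Yau. List decodable learning via sum of squares. SODA, 2020.

[23] T. Séjourné, F.-X. Vialard, G. Peyré. The unbalanced Gromov Wasserstein distance: conic formulation and relaxation. NeurIPS, 2021.

[24] C. H. M. Shiu, H. V. Cheng, L. Wang. Information-theoretic limits on exact subgraph alignment problem. arXiv:2601.05173.

[25] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

[26] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Organization of the Appendix

- Appendix B contains the random matrix estimates.
- Appendix C proves the two rigidity propositions.
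- Appendix D proves the covering proposition and Theorem 2.3.
- Appendix E proves the corollaries.

## B Random Matrix Estimates

Let
$$W_{ii'}=\bar A_{ii'}-\mathbb E\bar A_{ii'},\qquad V_{ii'}=\mathbb E\bar A_{ii'}^2-\bar A_{ii'}^2 .$$
Both matrices have zero diagonal and centered entries in $[-1,1]$. For a $k$-set $U$ and nodes $i,l\notin U$, put
$$g_i=\frac{(V_{iu},W_{iu})_{u\in U}}{\sqrt{2k}}\in\mathbb R^{2k},\qquad K_{il}=\langle g_i,g_l\rangle^m\in[-1,1].$$
We regard $K$ as a diagonal matrix indexed by the ordered pairs $(i,l)$ of nodes outside $U$. On the same index set, define
$$R_{(i,l),(i',l')}=W_{ii'}W_{ll'}\,\mathbf 1\big[\{i,i'\}\ne\{l,l'\}\big].$$

We use the following standard bound [26, Corollary 4.4.8]. If $\Xi$ is a symmetric $M\times M$ matrix whose entries on and above the diagonal are independent, centered and bounded by $2$, then for an absolute constant $C$,
$$\Pr\big(\|\Xi\|>C(\sqrt M+t)\big)\le4e^{-t^2}.\tag{4}$$

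**Lemma B.1.** *There is an absolute constant $C_0$ such that, under (2), the following hold with probability $1-o(1)$.*

*(i) $\|V\|\le C_0\sqrt N$.*

*(ii) For all matchings $\Gamma,\Gamma'$ such that $\Gamma$ contains no element $(i,i)$, and all signs $\xi,\xi'$,*
$$\Big|\sum_{(i,l)\in\Gamma}\ \sum_{(i',l')\in\Gamma'}\xi_{il}\,\xi'_{i'l'}\,W_{ii'}W_{ll'}\Big|\le N^{7/4}.$$

*(iii) $\|KRK\|\le C_0\tau^mN$ for every $k$-set $U$.*

*Proof.* Part (i) follows from (4).

For (ii), a term has nonzero mean only if $(l,l')=(i',i)$, so the mean of the sum is at most $N$ in absolute value. Each independent entry of $W$ occurs in at most four terms. McDiarmid's inequality bounds the failure probability by $2\exp(-\Omega(N^{3/2}))$. A union bound over at most $(2N+1)^{2N}$ choices of signed matchings finishes this part.

We prove (iii) in three steps, for a fixed $U$.

*Step 1: the weights are small.* Fix $l\notin U$ and condition on $g_l$. For $i\ne l$, the inner product $\langle g_i,g_l\rangle$ is an average of $k$ independent centered variables in $[-1,1]$. Hoeffding's inequality and the choice of $k$ give
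$$\mathbb EK_{il}^2\le\tau^{2m}+2e^{-k\tau^2/2}\le3\theta_1 .$$
These variables are conditionally independent across $i$. A second application of Hoeffding's inequality shows that, except with probability $Ne^{-2\sqrt N}$,
$$\max_l\sum_iK_{il}^2\le3\theta_1N+N^{3/4}+1\le d:=4\theta_1N .\tag{5}$$
Condition on the entries meeting $U$, and assume (5). Then $K$ is fixed. For the rest of the proof, $W$ denotes its restriction to the complement of $U$, whose law is unaffected by the conditioning.

*Step 2: decoupling.* Color each unordered pair of nodes red or blue, independently and uniformly. Split $W=W_{\rm red}+W_{\rm blue}$ accordingly. Then
$$R=4\,\mathbb E_{\rm colors}\,[W_{\rm red}\otimes W_{\rm blue}].$$
Let $W'$ be an independent copy of $W$. For fixed colors, $W_{\rm red}\otimes W_{\rm blue}$ has the law of $W_{\rm red}\otimes W'_{\rm blue}$, which is a conditional expectation of $W\otimes W'$. By Jensen's inequality, for every integer $r\ge1$,
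$$\mathbb E\|KRK\|^{2r}\le4^{2r}\,\mathbb E\operatorname{tr}X^{2r},\qquad X=K(W\otimes W')K .$$

*Step 3: moments.* With cyclic indices $t=1,\dots,2r$,
$$\mathbb E\operatorname{tr}X^{2r}=\sum_{(i_t),(l_t)}\ \prod_tK_{i_tl_t}^2\cdot\mathbb E\prod_tW_{i_ti_{t+1}}\cdot\mathbb E\prod_tW'_{l_tl_{t+1}} .$$
The *shape* of a closed walk is the partition of its time indices according to the node visited. Call a shape admissible if the walk has no loops and uses each of its edges at least twice. Each expectation above vanishes for inadmissible shapes and otherwise has absolute value at most one.

Let $s(x)$ be the sum of $x^b$ over admissible shapes, where $b$ is the number of blocks. Fix $(l_t)$ and the shape of $(i_t)$. Keep one factor $K_{i_tl_t}^2$ from each block and bound the others by one. By (5), the sum over walks $(i_t)$ of this shape is at most $d^b$. Hence
$$\mathbb E\operatorname{tr}X^{2r}\le s(d)\,s(N).$$

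To bound $s(x)$, let $M=\lceil x\rceil+2r$. Let $\Xi$ be a symmetric $M\times M$ matrix with zero diagonal and independent upper entries, equal to $2$ with probability $1/3$ and to $-1$ otherwise. These entries are centered, and all their higher moments are at least one. A shape with $b$ blocks has at least $x^b$ realizations in $[M]$. Therefore (4) gives
$$s(x)\le\mathbb E\operatorname{tr}\Xi^{2r}\le M(C'M)^r$$
for an absolute constant $C'$.

Take $r=\lceil\log^3N\rceil$, which is $o(d)$ by (2). We obtain
$$(\mathbb E\|KRK\|^{2r})^{1/2r}=O(\sqrt{dN})=O(\tau^mN),$$
with absolute constants. Markov's inequality gives the bound in (iii) with conditional failure probability $e^{-2r}$. There are at most $N^k=\exp(O(\log^2N))$ sets $U$, so a union bound completes the proof. ∎

## C Proofs of the Rigidity Propositions

The event of Lemma B.1 is invariant under relabeling, so we may assume $A[I,I]=\bar A[I,I]$. For distinct $i,i'\in I$ and every real $b$,
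$$\sigma^2-(\bar A_{ii'}-b)^2\le\mathbb E(\bar A_{ii'}-b)^2-(\bar A_{ii'}-b)^2=V_{ii'}+2bW_{ii'} .$$
This holds for all $b$ simultaneously. Thus, however $B$ was chosen,
$$Z_{ef}\le V_{ii'}+2W_{ii'}B_{jj'}.\tag{6}$$

Let $Y,a,b$ be as in Definition 3.1. Write $Y_{ef}=\langle y_e,y_f\rangle$, and set
$$v_e=a_ey_e,\qquad v'_e=b_ey_e,\qquad \Phi_{jj'}=\sum_{i,i'}W_{ii'}\langle v_{ij},v'_{i'j'}\rangle .$$
Vectors in the same row are orthogonal, so $\sum_jv_{ij}$ and $\sum_jv'_{ij}$ have norm at most one. For the same reason, terms with $i=i'$ contribute at most $N$ to the sum in Definition 3.1. Since $Y\ge0$ entrywise, we can apply (6) to all other terms:
$$\sum_{e,f}a_eb_fY_{ef}Z_{ef}\le N+N\|V\|+2\|B\|_F\|\Phi\|_F\le\frac{\eta N^2}3+2N\|\Phi\|_F .$$
In both propositions it is therefore enough to prove
$$\|\Phi\|_F^2\le\eta^2N^2/9.\tag{7}$$

### C.1 Proof of Proposition 3.2

Define
$$h_j=\frac{(1,\,2B_{j\psi(u)})_{u\in U}}{\sqrt{5k}},\qquad\text{so that }\|h_j\|\le1 .$$
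If $(i,j)\in S(U,\psi)$ and $i\in I$, then (6) gives
$$\langle g_i,h_j\rangle\ge\frac{\gamma}{2\sqrt{10}}\ge\beta .$$
For these pairs put $w_{ij}=\beta^m\langle g_i,h_j\rangle^{-m}v_{ij}$, and define $w'_{ij}$ from $v'_{ij}$ in the same way. For all other pairs $v$ and $v'$ vanish, and we set $w_{ij}=w'_{ij}=0$. The rescaling does not increase norms.

Consider the tensors
$$\Psi_{jj'}=\sum_{i,i'\notin U}W_{ii'}\langle w_{ij},w'_{i'j'}\rangle\;g_i^{\otimes m}\otimes g_{i'}^{\otimes m}.$$
The inner product of $\Psi_{jj'}$ with $h_j^{\otimes m}\otimes h_{j'}^{\otimes m}$ is $\beta^{2m}\Phi_{jj'}$. By Cauchy–Schwarz,
$$\beta^{4m}\|\Phi\|_F^2\le\sum_{j,j'}\|\Psi_{jj'}\|^2=\sum_{i,l,i',l'}K_{il}K_{i'l'}W_{ii'}W_{ll'}\langle q_{il},q'_{i'l'}\rangle,\tag{8}$$
where
$$q_{il}=\sum_jw_{ij}\otimes w_{lj},\qquad q'_{il}=\sum_jw'_{ij}\otimes w'_{lj}.$$
The coefficients in (8) depend only on the clean graph. One can think of $q$ as the relaxed plan composed with the inverse of an independent copy of itself.

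Orthogonality within rows gives $\|q_{il}\|^2=\sum_j\|w_{ij}\|^2\|w_{lj}\|^2$. The marginal constraints and the bound $\|w_{ij}\|^2\le\theta_1$ then imply
$$\sum_{i,l}\|q_{il}\|^2\le N,\qquad\sum_{i,l}\|q'_{il}\|^2\le N,\qquad\|q_{ii}\|\le\sqrt{\theta_1}=\tau^m,\qquad\|q'_{ii}\|\le1 .$$
We split the right side of (8) into three parts.

- Terms with $(l,l')=(i,i')$ contribute at most $\sum_i\|q_{ii}\|\sum_{i'}\|q'_{i'i'}\|\le\tau^mN^2$.
- Terms with $(l,l')=(i',i)$ contribute at most $\sum_{i,i'}\|q_{ii'}\|\|q'_{i'i}\|\le N\le\tau^mN^2$.
- The remaining coefficients are the entries of $KRK$. These terms contribute at most $N\|KRK\|\le C_0\tau^mN^2$.

Since $\tau=\beta^4/2$, we get $\|\Phi\|_F^2\le(C_0+2)2^{-m}N^2$. The choice of $m$ gives (7). ∎

### C.2 Proof of Proposition 3.3

Write $Y$ as a convex combination $\sum_s\lambda_sY^s$ with $Y^s\in\mathcal K(F_s)$ and $F_s\in\mathcal F$. Define $v^s,v'^s,\Phi^s$ from $Y^s$, using the same weights $a,b$. Then $\Phi=\sum_s\lambda_s\Phi^s$, and
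$$\|\Phi\|_F^2=\sum_{s,t}\lambda_s\lambda_t\sum_{i,l,i',l'}W_{ii'}W_{ll'}\langle q^{st}_{il},q'^{\,st}_{i'l'}\rangle,\qquad q^{st}_{il}=\sum_jv^s_{ij}\otimes v^t_{lj},$$
with $q'^{\,st}$ defined likewise from $v'^s,v'^t$. All these vectors have norm at most one. For fixed $s,t$, they are supported on a set of indices $(i,l)$ of degree at most $D^2$. By König's edge-coloring theorem, this set splits into at most $D^2$ matchings.

Grothendieck's inequality says that replacing signs by vectors of norm at most one increases the maximum of a bilinear form by a factor of at most $2$. With Lemma B.1(ii), it bounds the terms with $i\ne l$ by $2D^4N^{7/4}$.

For the terms with $i=l$, observe that
$$\sum_{s,t}\lambda_s\lambda_t\|q^{st}_{ii}\|^2=\sum_j(a_{ij}^2p_{ij})^2\le\theta_2,\qquad\sum_{i',l'}\|q'^{\,st}_{i'l'}\|\le D^2N .$$
By Cauchy–Schwarz, they contribute at most $D^2\sqrt{\theta_2}\,N^2=\eta^2N^2/18$. By (2), also $2D^4N^{7/4}\le\eta^2N^2/18$. This proves (7). ∎

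## D Proofs of the Covering Proposition and the Main Theorem

### D.1 Proof of Proposition 3.4(a)

Let $(Y,\Theta)$ solve (3), and let $E$ be its output. Sum the last constraint over $i,i'\in I$, and apply rigidity with $a=b=\mathbf 1_{I\times[N]}$. Together with $Y\succeq pp^\top$, this gives
$$\gamma\Big(\sum_{i\in I}x_i\Big)^2\le\gamma\sum_{e,f\in I\times[N]}Y_{ef}\le\eta N^2+N^{7/4}\le2\eta N^2 .$$
Since $\eta\le\gamma\zeta^4/8$, we have $\sum_{i\in I}x_i\le\zeta^2N/2$.

Let $Q_0=Q\setminus E$, and let $I_0$ be its set of rows. The relaxed plan $\mathbf 1_{Q_0}\mathbf 1_{Q_0}^\top$ lies in $\mathcal K$. It satisfies the last constraint of (3) with the matrix $-\Delta[I_0,I_0]$, padded by zeros. Also, $p_e<\theta/2$ on $Q_0$. Hence $(1-t)Y+t\mathbf 1_{Q_0}\mathbf 1_{Q_0}^\top$ is feasible for $0\le t\le\theta/2$.

The derivative of the objective at $t=0$ cannot be positive, so
$$\sum_{i\in I_0}\frac1{x_i+\kappa}\le\sum_{i\in[N]}\frac{x_i}{x_i+\kappa}\le N .$$
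By Cauchy–Schwarz, $|I_0|^2\le N\sum_{i\in I_0}(x_i+\kappa)\le\zeta^2N^2$. ∎

### D.2 Proof of Proposition 3.4(b)

*The procedure.* Put $\delta=\zeta^2/8$ and
$$\mathcal K'=\Big\{Y\in\mathcal K:\ \sum_fY_{ef}Z_{ef}\ge\zeta Np_e\ \text{ for all }e\Big\}.$$
This convex set contains $0$ and $Y^*=\mathbf 1_Q\mathbf 1_Q^\top$. Define the linear map $\omega(Y)=(p,x)/\sqrt N$. Its values are nonnegative vectors of squared norm at most $2$, so any two are at distance at most $2$.

For $Y\in\mathcal K'$, let $E(Y)=\{e:p_e>\theta\}$ and
$$G_{ii'}=\sum_{j:\,(i,j)\notin E(Y)}\ \sum_{j'}Y_{ef}Z_{ef},\qquad
\tilde G_{ii'}=\begin{cases}G_{ii'}/(x_ix_{i'})&\text{if }x_i,x_{i'}\ge\delta^2,\\0&\text{otherwise.}\end{cases}$$
In terms of Gram vectors of $Y$,
$$|G_{ii'}|\le\Big\langle\sum_jy_{ij},\sum_{j'}y_{i'j'}\Big\rangle\le\sqrt{x_ix_{i'}},\tag{9}$$
and hence $|\tilde G_{ii'}|\le\delta^{-2}$. Define the linear map
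$$T_Y(p',x')=\Big(\frac{\tilde Gx'}N,\ \frac{\tilde G^\top x'}N,\ \frac{\langle\mathbf 1,x'\rangle}{\sqrt N},\ \frac{\langle\mathbf 1_{E(Y)},p'\rangle}{\sqrt N}\Big).$$
Its Frobenius norm is at most $\Lambda=(2\delta^{-4}+1+\theta^{-1})^{1/2}$. Put $t=\delta/(2\Lambda)$.

Build a tree of depth $\lceil4/t^2\rceil$ with root $Y=0$. At a node $Y$, take an orthonormal system of right singular vectors of $T_Y$. For each such vector $u$ with singular value above $\delta/4$, and each sign, create a child $Y'\in\mathcal K'$ that minimizes
$$\|\omega(Y')-(\omega(Y)\pm tu)\| .$$
Each node has at most $8/t^2$ children. The procedure returns $E(Y)$ for all nodes $Y$.

*Some node resembles the true plan.* Write $w=\omega(Y^*)-\omega(Y)$, and suppose that $\|T_Yw\|>\delta$. Singular values at most $\delta/4$ contribute at most $\delta^2/4$ to $\|T_Yw\|^2$. The squared singular values sum to at most $\Lambda^2$. Therefore one of the vectors $u$ above has $|\langle u,w\rangle|\ge t$.

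A step with the correct sign lowers $\|w\|^2$ by at least $t^2$. Projection onto the convex set $\omega(\mathcal K')$ cannot increase it. Since $\|w\|^2\le4$ at the root, some node $Y$ satisfies $\|T_Yw\|\le\delta$.

Fix this node, write $E=E(Y)$, and let $z$ be the indicator of the rows of $Q$. Using $\|x\|,\|z\|\le\sqrt N$, we get
$$|x^\top\tilde Gx-z^\top\tilde Gz|\le2\delta N^2,\qquad\Big|\sum_ep_e-|Q|\Big|\le\delta N,\qquad\Big|\sum_{e\in E}p_e-|Q\cap E|\Big|\le\delta N.\tag{10}$$

*This node covers $Q$.* Let $b_{ij}=\delta^2z_i/x_i$ if $x_i\ge\delta^2$, and $b_{ij}=0$ otherwise. Let $a_e=b_e\mathbf 1[e\notin E]$. These weights are allowed in Definition 3.1, so $z^\top\tilde Gz\le\delta^{-4}\eta N^2$. By (9), the entries of $G$ omitted from $\tilde G$ sum to at most $\delta N^2$ in absolute value. Summing the constraints of $\mathcal K'$ over $e\notin E$ now gives
$$\zeta N\sum_{e\notin E}p_e\le\sum_{i,i'}G_{ii'}\le\delta N^2+x^\top\tilde Gx\le(3\delta+\delta^{-4}\eta)N^2\le\frac{\zeta^2N^2}2 .$$
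Finally, (10) yields $|Q\setminus E|\le\sum_{e\notin E}p_e+2\delta N\le\zeta N$. ∎

### D.3 Proof of Theorem 2.3

Work on the event of Lemma B.1, and fix a matching $P$ as in the theorem. We may assume $n=|P|>\varepsilon N$.

Call $e\in P$ *typical* if $\frac1n\sum_{f\in P}Z_{ef}\ge3\gamma/4$. In case (b), every pair of $P$ is typical. In case (a), the bound $\|\Delta\mathbf 1\|^2\le N^{3/2}n$ shows that at most $16\sqrt N/(\gamma^2\varepsilon)$ pairs are not typical.

Choose a uniformly random $k$-set $U\subset I$, and take $\psi=\varphi|_U$. By Hoeffding's inequality for sampling without replacement, a typical pair has average seed score below $\gamma/2$ with probability at most $e^{-k\gamma^2/32}\le\eta$. Hence, for some $U$, the set $Q_1=P\cap S(U,\psi)$ satisfies
$$|P\setminus Q_1|\le\eta N+k+\frac{16\sqrt N}{\gamma^2\varepsilon}\le\zeta N .$$

The hypotheses of Proposition 3.4 survive the deletion of up to $2\zeta N$ pairs from $P$. In case (a), uniform closeness passes to subsets. In case (b), every remaining row sum of $Z$ is at least $\gamma n-2\zeta N\ge\zeta N$.

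By Propositions 3.2 and 3.4, the first stage produces a set $F\in\mathcal F$ that misses at most $\zeta N$ pairs of $Q_1$. All members of $\mathcal F$ have degree at most $D$, including those from incorrect seeds. Propositions 3.3 and 3.4, applied to $Q_2=Q_1\cap F$, show that $E$ misses at most $\zeta N$ pairs of $Q_2$. Altogether,
$$|P\setminus E|\le3\zeta N\le\varepsilon N .$$
The algorithm does not depend on $P$, so this holds for all such matchings at once. There are at most $N^{2k}$ choices of $(U,\psi)$, and $1/\theta_1,1/\theta_2\le\varepsilon^{-O_\gamma(1)}$. The stated bounds on time and degree follow. ∎

## E Proofs of the Corollaries

Both proofs rest on one observation: short lists make it cheap to sample $O(\log N)$ correct pairs.

Fix $\delta\in(0,1/2)$ and a known matrix $H$ indexed by pairs, with entries in $[-1,1]$. Apply Theorem 2.3 with $\varepsilon=\delta n/N$, and let $D_E$ be the degree of $E$. Draw $t=\lceil8\delta^{-2}\log N\rceil$ independent uniform pairs $f_1,\dots,f_t$ from $E$, and put $c_e=\frac1t\sum_sH_{ef_s}$.

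With probability at least $(n/(2D_EN))^t$, all the sampled pairs lie in $P$. They are then independent and uniform on $P\cap E$, which has at least $(1-\delta)n$ elements. By Hoeffding's inequality and a union bound over $e$, with conditional probability at least $1/2$,
$$\|c-H\mathbf 1_P/n\|_\infty\le3\delta.\tag{11}$$
After $N(2D_EN/n)^t$ repetitions, some vector $c$ satisfies (11) with probability $1-o(1)$. This number of repetitions is $N^{O(\log(2N/n))}$ in case (a). In case (b) it is polynomial when $n=\Omega(N)$.

### E.1 Proof of Corollary 4.1

Take $H=L$ and linearize as in [4]. For each $c$, minimize $\langle c,\pi\rangle$ over plans of mass one with marginals at most $1/n$ and $\|L\pi-c\|_\infty\le3\delta$. Return the solution of least GW cost.

If $c$ satisfies (11), then $\pi^*=\mathbf 1_P/n$ is feasible. The minimizer $\pi$ then obeys
$$\langle L\pi,\pi\rangle\le\langle c,\pi\rangle+3\delta\le\langle c,\pi^*\rangle+3\delta\le\langle L\pi^*,\pi^*\rangle+6\delta .$$
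Rescaling $\delta$ gives the claim. ∎

### E.2 Proof of Corollary 4.2

By Remark 2.4, Theorem 2.3(a) applies with $\bar A=A$ and the rescaled target. In terms of the original adjacency matrices, put
$$H_{ef}=(A_{ii'}-p_0)(B_{jj'}-p_0),\qquad\nu=\rho\,p_0(1-p_0),\qquad\delta=\nu/20 .$$
If $n\ge C\log N$ with $C$ large, then with probability $1-o(1)$,
$$\|H\mathbf 1_P/n-\nu\mathbf 1_P\|_\infty\le\delta,\tag{12}$$
and every matching $Q$ of size $n$ satisfies
$$\big|\mathbf 1_Q^\top H\mathbf 1_Q-\nu|Q\cap P|^2\big|\le\nu\delta n^2/2.\tag{13}$$

For (12), fix $e$ and discard the at most two pairs $f\in P$ that share a row or column with it. The remaining terms $H_{ef}$ are independent with mean $\nu\mathbf 1[e\in P]$. Hoeffding's inequality and a union bound over $e$ apply.

For (13), the quadratic form has mean $\nu|Q\cap P|^2+O(n)$. It depends on at most $n^2$ independent edges or correlated edge pairs, each occurring in at most four terms. McDiarmid's inequality gives failure probability $e^{-\Omega(n^2)}$, which allows a union bound over at most $N^{2n}$ matchings.

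For each sampled vector $c$, form the set $\{e:c_e\ge\nu/2\}$. By (11) and (12), one of these sets is $P$. Among those that are matchings of size $n$, choose $Q$ maximizing $\mathbf 1_Q^\top H\mathbf 1_Q$. Comparing $Q$ with $P$ in (13) gives $|Q\cap P|\ge(1-\delta)n$. Then (12) implies $\|H\mathbf 1_Q/n-\nu\mathbf 1_P\|_\infty\le3\delta$. Thresholding $H\mathbf 1_Q/n$ at $\nu/2$ therefore returns exactly $P$. ∎
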